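# Parking the Centroid of a Unicycle Swarm in a Nonlinear Open-Loop Mean Field Stackelberg Game

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the game of J. Huang and Q. Huang between a control center and $N$ identical constant-speed unicycle robots. Costs are quadratic, turning rates are unconstrained, commands are deterministic, and the target differs from the starting point. No robot can stop, and we ask whether the center can stop their centroid. Without noise, the value of the representative-robot problem grows linearly in the horizon $T$. For every large $T$, we construct a bounded command, active only in two windows of fixed length, to which a noiseless robot has exactly two optimal responses. The midpoint of the two paths approaches the target exponentially fast. As a consequence, the optimistic value of the noiseless game is bounded uniformly in $T$ and $N\ge2$, and the pessimistic value is $O(1+T/N)$ for $N$ above a fixed threshold. For fixed $T$, both converge as $N\to\infty$ to the value of a convexified problem. Finally, for fixed large $T$ and sufficiently small positive noise, the representative-robot value is bounded by a constant independent of $T$, even against the worst nearly optimal response. This value is therefore discontinuous at zero noise.

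**Keywords:** Mean field Stackelberg game, unicycle swarm, broadcast control, nonunique response, vanishing noise

## 1 Introduction

Mean field games, introduced in [9, 11], replace a large population by a representative player facing an aggregate. In a mean field Stackelberg game, a leader first commits to a control and the population then responds. The linear-quadratic open-loop case is treated by Moon and Başar [15], and nonlinear models by Bensoussan, Chau and Yam [3]. Convergence of finite games is studied by Djete [5] and by Bensoussan, Huang, Wang and Yam [4].

Huang and Huang [8] derived maximum principles for nonlinear open-loop games. Assuming monotonicity and a unique, smooth follower response, they also obtained approximate Stackelberg equilibria. Their application is a swarm of unicycles. Each robot moves at constant speed and wants to stay near a target. A control center adds the same turning command to every robot and wants the centroid to stay near that target. They treat the center's problem by setting the noise to zero, selecting a representative robot, and deriving necessary conditions.

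A representative robot cannot stop, but a centroid can. The robots, however, are identical, start in the same state, and receive the same command, which each may override. *Can the center nevertheless park the centroid at the target, at a cost that does not grow with the horizon?*

We show that it can. The center brings the robots near the target, spins them almost in place, and releases them onto a circle. The spin is tuned so that leaving a quarter turn early and leaving a quarter turn late are exactly equally good, and better than anything else. Afterwards the center is silent, apart from a short final manoeuvre, and the two groups circle on opposite sides of the target.

Our results hold under assumption (H2.1) below and compare with earlier work as follows.

(i) For large $T$, the noiseless problem of [8] has value of order $T$ (Theorem 3.1). The optimistic value of the game it is meant to approximate is bounded uniformly in $T$ and $N\ge2$ (Theorem 5.2). The theorems of [8] are not contradicted: their uniqueness hypothesis fails in this application. The danger of replacing a nonconvex follower problem by its first-order conditions goes back to Mirrlees [13].

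(ii) The main step is Theorem 4.1, which produces exactly two globally optimal, asymptotically antipodal responses, with constants independent of $T$. Balanced circular formations are obtained in [17] by prescribed inter-vehicle feedback, and broadcast steering in [2] exploits differences between vehicles. In the collective choice model of [16], a leader influences a choice among given destinations. Here the leader must create the alternatives. The idea of silencing a collective rhythm by one critical stimulus is due to Winfree [19].

(iii) For fixed $T$ and no noise, we identify the limit of both Stackelberg values (Theorem 5.1). Convexification of large nonconvex games is a known device; see [12]. Here the robots' $O(1/N)$ influence on the centroid selects the mixture, asymptotically, in every Nash equilibrium.

(iv) For fixed large $T$, sufficiently small noise performs the split without any coordination (Theorems 6.1 and 6.2). This is in the spirit of Harsanyi's purification [7] and of the zero-noise limits of Bafico and Baldi [1]. Guo, Hu and Zhang [6] gave finite-state examples of discontinuous Stackelberg values. Here the value drops by a factor of at least order $T$, even if ties favour the leader without noise and go against the leader with noise.

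Section 2 formulates the game, and Section 3 treats the noiseless representative robot. Section 4 constructs the splitting command. Section 5 studies the noiseless finite game, and Section 6 treats small noise and approximate equilibria.

## 2 Problem Formulation

### 2.1 Notation

We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. The norm of $L^2(0,T)$ is $\|\cdot\|$. Positive constants $c,C$ may depend on the model data, but not on $T,N,\sigma$. A constant $C_T$ may also depend on $T$. The processes $B,B_1,B_2,\dots$ are independent real Brownian motions.

### 2.2 The $1+N$-type game between the center and the robots

In [8, Section 7], robot $j$ obeys
$$dx_j=v\cos\theta_j\,dt,\quad dy_j=v\sin\theta_j\,dt,\quad d\theta_j=(w_j+u_j+u_0)\,dt,\quad dw_j=\sigma\,dB_j,$$
with zero initial data. Put $z_j=x_j-a+i(y_j-b)$, where $(a,b)$ is the target, and $z^{(N)}=\frac1N\sum_jz_j$. The costs are
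$$J_j^N=\mathbb E\big[c_1\|z_j\|^2+d_1\|u_j\|^2+e_1\|z^{(N)}\|^2\big],\qquad J_0^N=c_0\mathbb E\|z^{(N)}\|^2+d_0\|u_0\|^2.$$

**(H2.1)** *The constants $v,c_0,d_0,c_1,d_1,e_1$ are positive and $(a,b)\ne(0,0)$. Controls are real-valued, square integrable and otherwise unconstrained. The command $u_0$ is deterministic. The control $u_j$ is deterministic if $\sigma=0$, and progressively measurable for $B_j$ if $\sigma>0$.*

This assumption is in force throughout. Take $R=(d_1v^2/c_1)^{1/4}$ as the unit of length and $R/v$ as the unit of time, and rotate the plane. After renaming constants, we may assume $v=c_1=d_1=1$ and $z_j(0)=D>0$, with some initial heading $\theta_*$. We write $\gamma>0$ for the remaining coupling constant.

The path with turning rate $\kappa$, and a robot's own cost, are
$$z[\kappa](t)=D+\int_0^t\exp\Big(i\theta_*+i\int_0^s\kappa\Big)ds,\qquad F(u;u_0)=\|z[u+u_0]\|^2+\|u\|^2.$$
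Thus $J_j^N=\mathbb E\big[F(u_j;u_0+\sigma B_j)+\gamma\|z^{(N)}\|^2\big]$. Let $F_*(u_0)=\inf_uF(u;u_0)$, and let $\mathcal R(u_0)$ be the set of minimizers. Since $|z[\kappa]|\le D+T$,
$$\sup_t|z[u+u_0]-z[u+u_0']|+|F(u;u_0)-F(u;u_0')|\le C_T\sup_t\Big|\int_0^t(u_0-u_0')\Big|. \tag{2.1}$$
The control $u=1-u_0$ produces a unit circle, so
$$F_*(u_0)\le(D+2)^2T+\|1-u_0\|^2. \tag{2.2}$$

**Lemma 2.1.** *Suppose $u_0^n\rightharpoonup u_0$ in $L^2$ and $F(u^n;u_0^n)-F_*(u_0^n)\to0$. Then a subsequence of $u^n$ converges strongly to an element of $\mathcal R(u_0)$, and the paths converge uniformly. In particular, $\mathcal R(u_0)$ is nonempty and compact.*

*Proof.* Primitives of weakly convergent sequences converge uniformly. By (2.1), $u^n$ is a minimizing sequence for $F(\cdot;u_0)$. It is bounded, and along a weakly convergent subsequence the paths converge uniformly. The weak limit is therefore optimal and the norms of $u^n$ converge to its norm. ∎

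## 3 The decentralized problem without noise

In the decentralized problem the mean field is frozen, so each robot minimizes its own cost. For $\sigma=0$, the representative-robot value is
$$\bar V_0(T)=\inf_{u_0}\ \min_{u\in\mathcal R(u_0)}\big\{c_0\|z[u+u_0]\|^2+d_0\|u_0\|^2\big\}.$$
Ties are broken in the leader's favour.

**Theorem 3.1.** *Let (H2.1) hold and $T\ge2(D+1)$. Then*
$$\frac{\min(c_0,d_0)}{(2D+10)^2}\,T\le\bar V_0(T)\le c_0\big((D+2)^2+1\big)T.$$

*Proof.* The upper bound follows from (2.2) with $u_0=0$. For the lower bound, let $u\in\mathcal R(u_0)$ have path $z$, and write $\|z\|^2+\|u_0\|^2=A^2T$ with $A\ge0$. By (2.2), $\|u\|\le(D+3)\sqrt T+\|u_0\|$. Since $|\dot z|=1$, we have $|z(T)|\le\|z\|+1$. Integration by parts gives
$$T=\|\dot z\|^2\le D+|z(T)|+\|z\|\,\|u+u_0\|\le D+1+(D+4)AT+A^2T.$$
Hence $A(D+4+A)\ge1/2$, which forces $A\ge1/(2D+10)$. ∎

## 4 The followers' problem and a splitting command

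Throughout this section $\sigma=0$.

### 4.1 An exact expansion of the cost

Put $\rho=\exp(i\theta_*+i\int_0^\cdot u_0)$, $\vartheta=\int_0^\cdot u$ and $\zeta=ze^{-i\vartheta}$. Then
$$\dot z=\rho e^{i\vartheta},\qquad \dot\zeta=\rho-iu\zeta,$$
and the running cost is $|\zeta|^2+u^2$. On an interval ending at $t_1$, define the adjoint variable by $\dot P=-\zeta-iuP$, $P(t_1)=0$. Another trajectory $(\zeta+\eta,u+k)$ with the same $\rho$ satisfies
$$\dot\eta=-iu\eta-ik\zeta-ik\eta. \tag{4.1}$$
Differentiating $\langle P,\eta\rangle$, we find that its cost on $[t,t_1]$ exceeds that of $(\zeta,u)$ by exactly
$$2\langle P(t),\eta(t)\rangle+\int_t^{t_1}\Big\{2k\big(u-\langle P,i\zeta\rangle\big)+Q_P(\eta,k)\Big\}ds, \tag{4.2}$$
where
$$Q_P(\eta,k)=|\eta|^2+k^2-2k\langle P,i\eta\rangle.$$
If $\eta(t)=0$, the $Q_P$ term is of second order in $k$. Every optimal control therefore satisfies $u=\langle P,i\zeta\rangle$. We call such a triple $(\zeta,u,P)$ an *extremal*. Since $Q_P\ge0$ when $|P|\le1$, an extremal with $|P|\le1$ throughout is globally optimal.

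### 4.2 A loitering manoeuvre

Let $\ell=\int_0^1(1-x^4)^{-1/2}dx$ and $S\ge S_0:=2\ell+\pi+\sqrt{2\pi}$. Set $S'=S-\sqrt{2\pi}$ and $I=[\ell,S'-\ell]$. Define $\nu$ on $[0,S']$ by
$$\nu(0)=0,\quad\dot\nu=\sqrt{1-\nu^4}\ \text{ on }[0,\ell],\qquad\nu=1\ \text{ on }I,\qquad\nu(t)=\nu(S'-t).$$
Put $p_*(t)=\exp(i\int_0^t\nu)$ on $[0,S']$, and
$$p_*\Big(S'+\frac s{\sqrt{2\pi}}\Big)=p_*(S')\Big(1-\frac{s-\sin s+i(1-\cos s)}{2\pi}\Big),\qquad0\le s\le2\pi.$$
Direct differentiation shows that $\ddot p_*$ is Lipschitz, uniformly in $S$, and that
$$|\ddot p_*|=1,\qquad|\dot p_*|\le1,\qquad p_*(S)=0.$$
Also $|p_*|\le1$. On the last piece this follows from $s-\sin s\le2\pi$ and $(1-\cos s)^2\le2\pi(s-\sin s)$. The latter inequality is checked by differentiating.

Define
$$z_*=-\dot p_*,\qquad u_*=\langle p_*,iz_*\rangle,\qquad(\zeta_*,P_*,\rho_*)=(z_*,p_*,\dot z_*)\,e^{-i\int_0^\cdot u_*}.$$
Then $(\zeta_*,u_*,P_*)$ is an extremal for the unimodular Lipschitz input $\rho_*$. On $[0,S']$,
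$$P_*=1,\qquad u_*=\nu,\qquad\zeta_*=-i\nu,\qquad\rho_*=\nu^2-i\dot\nu.$$
In particular $\rho_*(0)=-i$, and $\rho_*=1$ on $I$. The path leaves the target along a lemniscate, follows the unit circle during $I$, returns along a lemniscate, and ends with a small loop.

The *tail problem* is to minimize $\int_0^S(|\zeta|^2+u^2)$ subject to $\dot\zeta=\rho_*-iu\zeta$ and $\zeta(0)=\xi$. Minimizers exist as in Lemma 2.1. Let $W(\xi)$ be its value minus the cost of $(\zeta_*,u_*)$. By (4.2),
$$W(\xi)\ge2\operatorname{Re}\xi\qquad(\xi\in\mathbb C). \tag{4.3}$$
The next lemma is an exponential turnpike estimate in the sense of [18], proved here for global minimizers.

**Lemma 4.1.** *There are $\delta_0,c,C>0$, independent of $S\ge S_0$, with the following property. Let $(\zeta,u,P)$ and $(\zeta',u',P')$ be optimal from $\xi$ and $\xi'$, where $|\xi|,|\xi'|\le\delta_0$. Then:*

(i) $W(\xi)\le2\operatorname{Re}\xi+C|\xi|^2$ *and* $|P(0)-1|+\sup|\zeta-\zeta_*|\le C|\xi|$;

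(ii) $W(\xi')-W(\xi)\ge2\langle P(0),\xi'-\xi\rangle-|\xi'-\xi|^2$;

(iii) $|\zeta'(t)-\zeta(t)|+\int_t^S|u'-u|\le C|\xi'-\xi|e^{-ct}$.

*Proof.* **Step 1.** Write $\eta=\eta_1+i\eta_2$, and define real-linear maps
$$K_t\eta=\langle P_*(t),i\eta\rangle+\mathbf 1_I(t)\eta_1,\qquad A_t\eta=-iu_*(t)\eta-i\zeta_*(t)K_t\eta.$$
On $I$, the matrix of $A_t$ is $\begin{pmatrix}-1&2\\-1&0\end{pmatrix}$, whose eigenvalues have negative real part. Elsewhere $A_t$ is bounded, and the complement of $I$ has fixed length. Hence $\dot\eta=A_t\eta$ is exponentially stable, uniformly in $S$ and in the initial time.

On $I$ we have $Q_{P_*}=\eta_1^2+(k+\eta_2)^2$ and $K_t\eta=\eta_1-\eta_2$. Off $I$ we have $Q_{P_*}\ge(k-K_t\eta)^2$. Thus everywhere
$$(k-K_t\eta)^2\le2Q_{P_*}(\eta,k). \tag{4.4}$$

Consider an extremal $(\zeta,u,P)$ whose components are uniformly within $\delta$ of $(\zeta_*,u_*,P_*)$. Let $(\eta,k)$ solve (4.1), with $|\eta|\le\delta$ on $[t,t']$. Then
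$$\dot\eta=A_s\eta-i\zeta_*(k-K_s\eta)+f,\qquad|f|\le2\delta(|\eta|+|k|).$$
Set $\Lambda(t,t')=\sup_{[t,t']}|\eta|^2+\int_t^{t'}(|\eta|^2+k^2)$. We use variation of constants and absorb the contribution of $f$. For a sufficiently small fixed $\delta$, this gives
$$\Lambda(t,t')\le C_1\Big(|\eta(t)|^2+\int_t^{t'}(k-K_s\eta)^2\Big) \tag{4.5}$$
with $C_1$ independent of $S$. Now use (4.4) and $Q_{P_*}\le Q_P+\delta(|\eta|^2+k^2)$, and take $\delta\le\min\{1,1/(4C_1)\}$. We obtain
$$\Lambda(t,t')\le4C_1\Big(|\eta(t)|^2+\int_t^{t'}Q_P\Big). \tag{4.6}$$

If $\sqrt{C_1}|\eta(t)|<\delta$, then (4.5) and continuity show that the feedback $k=K_s\eta$ keeps $|\eta|<\delta$ on $[t,S]$. It achieves $\int_t^SQ_P\le3C_1|\eta(t)|^2$. By (4.2), any trajectory that is optimal from $\zeta(t)+\eta(t)$ also satisfies
$$\int_t^SQ_P\le3C_1|\eta(t)|^2. \tag{4.7}$$

**Step 2.** Apply Step 1 around the starred extremal, with $\eta=\zeta-\zeta_*$ and $k=u-u_*$. Inequality (4.7) gives the bound on $W$. Since $Q_{P_*}\ge0$, inequalities (4.6) and (4.7) give $\Lambda(0,t')\le C|\xi|^2$ as long as $|\eta|\le\delta$ on $[0,t']$. For small $\delta_0$, continuity extends this to $t'=S$.

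The difference $\Pi=P-P_*$ satisfies
$$\dot\Pi=-\eta-iu\Pi-ikP_*,\qquad k=\langle\Pi,i\zeta_*\rangle+\langle P,i\eta\rangle.$$
On a window $[t,t+\pi]\subset I$, the first equation gives
$$\Pi(s)=e^{-i(s-t)}\Pi(t)+O\big(|\xi|(1+|\Pi(t)|)\big),$$
and the second reads $\operatorname{Re}\Pi=k-\langle P,i\eta\rangle$. Taking $L^2$ norms over the window yields
$$\sqrt{\pi/2}\,|\Pi(t)|\le C|\xi|(1+|\Pi(t)|).$$
So $|\Pi(t)|\le C|\xi|$ for small $\delta_0$. Every point of $[0,S]$ is within $S_0$ of such a $t$, and $|\Pi|$ changes at rate at most $|\eta|+|k|$. Hence $\sup|\Pi|+\sup|k|\le C|\xi|$. This proves (i).

**Step 3.** For small $\delta_0$, Step 2 allows us to apply Step 1 around $(\zeta,u,P)$, with $\eta=\zeta'-\zeta$ and $k=u'-u$. By (4.6), $\int_0^SQ_P\ge-|\eta(0)|^2$, which gives (ii).

The primed trajectory is optimal on every $[t,S]$, so (4.6) and (4.7) give $\Lambda(t,S)\le C|\eta(t)|^2$. Therefore $G(t)=\int_t^S(|\eta|^2+k^2)$ satisfies $G\le-C\dot G$ and $G(0)\le C|\eta(0)|^2$. Thus $G(t)\le C|\eta(0)|^2e^{-2ct}$.

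Summing the Cauchy–Schwarz inequality over unit intervals bounds $\int_t^S|k|$. For $t\ge1$, averaging $|\eta(t)|^2\le C|\eta(s)|^2$ over $s\in[t-1,t]$ bounds $|\eta(t)|$. For $t\le1$, take $s=0$. This proves (iii). ∎

### 4.3 A two-parameter family of commands

Let $L$ be large, $\tau=D+L$, $r\in[3/2,2]$, $|\alpha|\le1$ and $\lambda=1-r/(LD)$. Consider the relaxed input
$$\tilde\rho=-\lambda\ \text{ on }[0,D],\qquad\tilde\rho=0\ \text{ on }(D,\tau].$$
It carries a passive robot to the point $r/L$ and holds it there.

We realize $\tilde\rho$ by fast oscillation. Divide each of the two intervals into $2n$ equal parts, and set $\Theta=\pm\arccos\tilde\rho$ alternately on them. Use linear interpolation on intervals of length $n^{-2}$ to remove the jumps and to impose $\Theta(0)=\theta_*$ and $\Theta(\tau)=\alpha-\pi/2$. Given $\omega>0$, for large $n$ the input $\rho=e^{i\Theta}$ satisfies $\sup_{t\le\tau}|\int_0^t(\rho-\tilde\rho)|\le\omega$ for all $(r,\alpha)$. Integration by parts then gives
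$$\Big|\int_t^{t'}(\rho-\tilde\rho)f\Big|\le\omega\Big(2\sup_{[0,\tau]}|f|+\int_0^\tau|\dot f|\Big),\qquad0\le t\le t'\le\tau. \tag{4.8}$$

For $T\ge\tau+S_0$, put $S=T-\tau$ and continue with $\rho(t)=e^{i\alpha}\rho_*(t-\tau)$. The command $u_0^{r,\alpha}=(\arg\rho)'$ depends continuously on $(r,\alpha)$ in $L^2$. It is bounded uniformly in $T$ and vanishes on $\tau+I$.

In this subsection, $C$ and $O(\cdot)$ are independent of $L,T,r,\alpha$, while $C_L$ may depend on $L$ but not on $T,r,\alpha,\omega$. We choose $\omega=\omega(L)$ so that $C_L\omega\le L^{-2}$ for each of the finitely many constants $C_L$ below.

For a response $u$, define
$$\psi=\vartheta(\tau)+\alpha,\qquad Z=Lz(\tau),\qquad\xi=z(\tau)e^{-i\psi}.$$
After time $\tau$, the state $e^{-i\alpha}\zeta$ follows the tail problem from $\xi$. Hence $u$ is optimal exactly when its tail is optimal and its restriction to $[0,\tau]$ minimizes
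$$H(u)=\int_0^\tau(|z|^2+u^2)\,dt-\int_0^D(D-\lambda t)^2dt+W(\xi).$$
The limiting cost of the exit angle is
$$g_{r,\alpha}(\psi)=(\psi-\alpha)^2+(r+\cos\psi)^2.$$

**Lemma 4.2.** *For large $L$, every $u\in\mathcal R(u_0^{r,\alpha})$ satisfies*
$$\int_0^\tau u^2+\big(g_{r,\alpha}(\psi)-\min g_{r,\alpha}\big)+|Z-r+i\sin\psi|^2\le\frac CL.$$

*Proof.* Write $g=g_{r,\alpha}$ and $\tilde z(t)=D+\int_0^t\tilde\rho e^{i\vartheta}$. By (4.8),
$$\sup_{[0,\tau]}|z-\tilde z|\le\omega\Big(2+\int_0^\tau|u|\Big).$$

Let $\psi_0$ minimize $g$. Test with $u=2\sin\psi_0/(LD^2)$ on $[0,D]$ and $u=(\psi_0-\alpha)/L$ on $(D,\tau]$. Then
$$\psi=\psi_0+O(L^{-1}),\qquad L\tilde z(D)=r-i\sin\psi_0+O(L^{-1}),$$
and the contribution of $[0,D]$ to $H$ is $O(L^{-2})$. By Lemma 4.1(i),
$$L\min H\le(\psi_0-\alpha)^2+|r-i\sin\psi_0+e^{i\psi_0}|^2-1+\frac CL=\min g-1+\frac CL. \tag{4.9}$$

Now let $u$ be optimal. From (4.3), (4.9) and $|\xi|\le D+\tau$, we first get $\int_0^\tau u^2\le C_L$. So $|z-\tilde z|\le C_L\omega$ on $[0,\tau]$.

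On $[0,D]$ we have $\operatorname{Re}\tilde z(t)\ge D-\lambda t>0$. In particular, $L\tilde z(D)=x+iy$ with $x\ge r$. Since $\tilde z$ is constant on $[D,\tau]$, inequality (4.3) yields
$$LH(u)\ge L\int_0^\tau u^2+(x+\cos\psi)^2+(y+\sin\psi)^2-1-C_L\omega.$$
Comparison with (4.9) gives $\int_0^\tau u^2\le C/L$ and $|\psi|\le C$. Moreover,
$$L\int_0^\tau u^2\ge\frac L\tau(\psi-\alpha)^2\ge(\psi-\alpha)^2-\frac CL,\qquad(x+\cos\psi)^2\ge(r+\cos\psi)^2+(x-r)^2.$$
A second comparison with (4.9) completes the proof. ∎

**Lemma 4.3.** *There is $\delta_1\in(0,1/20]$ with the following property. For large $L$ and $|r-\pi/2|\le\delta_1$, at most one optimal response has $|\psi-\pi/2|\le\delta_1$, and at most one has $|\psi+\pi/2|\le\delta_1$.*

*Proof.* Let $u,u'$ be two optimal responses with exit angles near the same point $\pm\pi/2$. On $[0,\tau]$ put
$$h=\vartheta'-\vartheta,\quad h_\tau=h(\tau),\quad\Delta=z'-z,\quad Y=L\Delta(\tau),\quad\mathcal H=\int_0^\tau\dot h^2.$$
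Let $p(t)=\int_t^Tz$. The extremal condition is $u=\langle p,iz\rangle$, so $\dot u=\langle p,i\dot z\rangle$. The initial adjoint value of the tail is $P(0)=p(\tau)e^{-i\psi}$. By Lemma 4.2, $\xi$ and $\xi'$ are $O(L^{-1})$. Lemma 4.1 therefore applies and gives $p(\tau)=e^{i\psi}+O(L^{-1})$.

We have the three identities
$$\begin{aligned}
\int_0^\tau\langle z,\Delta\rangle&=-\langle p(\tau),\Delta(\tau)\rangle+\int_0^\tau\langle p,\dot z(e^{ih}-1)\rangle,\\
\int_0^\tau u\dot h&=\langle p(\tau),iz(\tau)\rangle h_\tau-\int_0^\tau\langle p,i\dot z\rangle h,\\
\langle P(0),\xi'-\xi\rangle&=\big\langle p(\tau),(z(\tau)+\Delta(\tau))e^{-ih_\tau}-z(\tau)\big\rangle.
\end{aligned}$$
Insert them in $0=H(u')-H(u)$ and use Lemma 4.1(ii). With $q(h)=e^{ih}-1-ih$, this gives
$$\begin{aligned}
0\ge{}&\mathcal H+\int_0^\tau|\Delta|^2+2\int_0^\tau\langle p,\dot z\,q(h)\rangle+2\langle p(\tau),\Delta(\tau)(e^{-ih_\tau}-1)\rangle\\
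&+2\langle p(\tau),z(\tau)q(-h_\tau)\rangle-|\xi'-\xi|^2.
\end{aligned}\tag{4.10}$$
We estimate the five terms after $\mathcal H$ in order.

First, (4.8) gives $|\Delta(t)-\Delta(\tau)|\le C_L\omega\sqrt{\mathcal H}$ on $[D,\tau]$, while $|\Delta|\le C_L\sqrt{\mathcal H}$. Hence
$$\int_0^\tau|\Delta|^2\ge|Y|^2/L-C_L\omega\mathcal H.$$

Second, we may replace $\dot z=\rho e^{i\vartheta}$ by $\tilde\rho e^{i\vartheta}$ with error at most $C_L\omega\mathcal H$. This follows from (4.8), $|q(h)|\le h^2/2$ and $|q'(h)|\le|h|$. Only $[0,D]$ then contributes. On that interval Lemma 4.2 gives $\vartheta,h=O(L^{-1/2})$ and
$$p(t)=r+\cos\psi+\tfrac12(D-t)^2+O(L^{-1/2}),\qquad2\tilde\rho e^{i\vartheta}q(h)=h^2\big(1+O(L^{-1/2})\big).$$
The new integrand is nonnegative for large $L$, because $r+\cos\psi\ge1/2$.

Third, the next term is at least $-2|p(\tau)||Y||h_\tau|/L$.

Fourth, put $\mu=\delta_1+L^{-1/2}$. Then
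$$p(\tau)=\pm i+O(\mu),\qquad Z=\tfrac\pi2\mp i+O(\mu),\qquad2q(-h_\tau)=-h_\tau^2(1+O(\mu)).$$
So $2\langle p(\tau),z(\tau)q(-h_\tau)\rangle=h_\tau^2(1+O(\mu))/L$.

Fifth, $|\xi'-\xi|\le(|Y|+C|h_\tau|)/L$.

Finally, $\mathcal H\ge h_\tau^2/\tau$. For large $L$, inequality (4.10) therefore implies
$$0\ge\tfrac14\mathcal H+\frac1L\Big(|Y|^2-2|Y||h_\tau|+\tfrac32h_\tau^2-C\mu(|Y|^2+h_\tau^2)\Big).$$
The bracket is nonnegative when $\delta_1$ is small and $L$ is large. Thus $u=u'$ on $[0,\tau]$, and Lemma 4.1(iii) gives equality afterwards. ∎

### 4.4 Exactly two antipodal responses

**Theorem 4.1.** *Let (H2.1) hold and $\sigma=0$. There are $T_0,T_1,c,C>0$, depending only on $D$ and $\theta_*$, such that every $T\ge T_0$ admits a command $u_0^\dagger$ with the following properties.*

(i) *$|u_0^\dagger|\le C$, and $u_0^\dagger=0$ on $[T_1,T-T_1]$.*

(ii) *$\mathcal R(u_0^\dagger)=\{u^+,u^-\}$, and $\int_0^T(u^+-u^-)\,dt=\pi$.*

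(iii) *The two paths satisfy $|z^\pm(t)|\le C$ and $|z^+(t)+z^-(t)|\le Ce^{-ct}$ on $[0,T]$.*

*Proof.* On $(0,\pi)$,
$$g_{r,0}'(\psi)=2\sin\psi\Big(\frac\psi{\sin\psi}-\cos\psi-r\Big).$$
The function $\psi/\sin\psi-\cos\psi$ increases strictly from $0$ to $\infty$, and equals $\pi/2$ at $\pi/2$. Also $g_{r,0}(\psi)\ge\pi^2>g_{r,0}(\pi/2)$ for $|\psi|\ge\pi$. So $g_{r,0}$ has exactly two minimizers $\pm\psi_r$, and $\psi_r-\pi/2$ has the sign of $r-\pi/2$. Since
$$g_{r,\alpha}(\psi)-g_{r,\alpha}(-\psi)=-4\alpha\psi,$$
a nonzero minimizer has the sign of $\alpha$ when $\alpha\ne0$.

Choose $\beta\in(0,\delta_1]$ so small that, on the square
$$\mathcal B=[\tfrac\pi2-\beta,\tfrac\pi2+\beta]\times[-\beta,\beta],$$
all minimizers of $g_{r,\alpha}$ lie within $\delta_1/2$ of $\pm\pi/2$.

By Lemma 4.2, as $L\to\infty$ along any sequence of parameters and horizons, optimal exit angles accumulate only at minimizers of the limiting $g_{r,\alpha}$. For large $L$, uniformly in $T$, every optimal response is therefore of one of the two types in Lemma 4.3.

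Let $\mathcal B^\pm$ be the set of parameters for which an optimal response $u^\pm$ of type $\pm$ exists. These sets cover $\mathcal B$. By Lemmas 2.1 and 4.3, they are closed and $u^\pm$ is continuous on $\mathcal B^\pm$. On $\mathcal B^+\cap\mathcal B^-$, define the continuous function
$$\Gamma=\int_0^T(u^+-u^-)\,dt=\psi^+-\psi^-+O(L^{-1}).$$
The last estimate follows from Lemma 4.1(iii).

The accumulation property gives two more facts for large $L$, again uniformly in $T$.

- The top edge of $\mathcal B$ lies in $\mathcal B^+$, and the bottom edge lies in $\mathcal B^-$.
- At points of $\mathcal B^+\cap\mathcal B^-$, we have $\Gamma<\pi$ on the left edge and $\Gamma>\pi$ on the right edge. Indeed, a limit of such points has minimizers of both signs. It thus has $\alpha=0$, and $\Gamma\to2\psi_r$.

Fix such an $L$, and then $\omega$ and $n$. Let $\mathcal A^-$ be the union of the left edge and $\{\Gamma\le\pi\}$. Let $\mathcal A^+$ be the union of the right edge and $\{\Gamma\ge\pi\}$. Both sets are closed. Put
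$$f_1=\operatorname{dist}(\cdot,\mathcal B^-)-\operatorname{dist}(\cdot,\mathcal B^+),\qquad f_2=\operatorname{dist}(\cdot,\mathcal A^-)-\operatorname{dist}(\cdot,\mathcal A^+).$$
Then $f_1\le0$ on the bottom edge and $f_1\ge0$ on the top, while $f_2\le0$ on the left edge and $f_2\ge0$ on the right. The Poincaré–Miranda theorem [10] states that two continuous functions on a square with these signs have a common zero.

Since $\mathcal B^\pm$ cover $\mathcal B$, this zero lies in $\mathcal B^+\cap\mathcal B^-$. It therefore lies in $\mathcal A^+\cup\mathcal A^-$, and hence in both sets. The edge inequalities now give $\Gamma=\pi$. The corresponding command satisfies (i) and (ii).

The paths are bounded by $D+\tau$ on $[0,\tau]$, and by Lemma 4.1(i) afterwards. Since $\vartheta^+(t)-\vartheta^-(t)=\pi-\int_t^T(u^+-u^-)$,
$$|z^+(t)+z^-(t)|\le|\zeta^+(t)-\zeta^-(t)|+|\zeta^+(t)|\int_t^T|u^+-u^-|.$$
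Lemma 4.1(iii) gives the exponential bound for $t\ge\tau$. Enlarging $C$ covers $t\le\tau$. ∎

**Remark 4.1.** Both $u^+$ and $u^-$ satisfy the follower's maximum principle for the same command. The forward-backward state equation of the center in [8, Section 7.2] is therefore not uniquely solvable for all commands when $T\ge T_0$.

## 5 The leader's value in the finite game without noise

Let $\sigma=0$, and let $\mathcal E^N(u_0)$ be the set of the robots' Nash equilibria. The game has the exact potential [14]
$$\Phi=\sum_{j=1}^N\Delta_j+\gamma\|z^{(N)}\|^2,\qquad\Delta_j=F(u_j;u_0)-F_*(u_0)\ge0.$$
It attains its minimum by the argument of Lemma 2.1, and every minimizer belongs to $\mathcal E^N(u_0)$. The optimistic and pessimistic values are
$$V_{\rm opt}^N(T)=\inf_{u_0}\inf_{\mathcal E^N(u_0)}J_0^N,\qquad V_{\rm pes}^N(T)=\inf_{u_0}\sup_{\mathcal E^N(u_0)}J_0^N.$$
Let $M(u_0)$ be the closed convex hull in $L^2$ of the paths of optimal responses, and let $m(u_0)$ be its element of least norm. Define
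$$V^\infty(T)=\inf_{u_0}\big\{c_0\|m(u_0)\|^2+d_0\|u_0\|^2\big\}.$$

**Lemma 5.1.** *If $N\ge2\sqrt\gamma$, then every Nash equilibrium and every $y\in M(u_0)$ satisfy*
$$\frac1{2\gamma}\sum_j\Delta_j+\|z^{(N)}\|^2+\|z^{(N)}-y\|^2\le\|y\|^2+\frac{4F_*(u_0)}N.$$

*Proof.* First let $y$ be an optimal path. Robot $j$ does not gain by switching to it, so
$$\Delta_j+\gamma\|z^{(N)}\|^2\le\gamma\|z^{(N)}+(y-z_j)/N\|^2.$$
Sum over $j$, using $\|y-z_j\|^2\le4F_*(u_0)+2\Delta_j$ and $2\gamma/N^2\le1/2$. This gives
$$\frac12\sum_j\Delta_j+2\gamma\int_0^T\langle z^{(N)},z^{(N)}-y\rangle\le\frac{4\gamma F_*(u_0)}N.$$
The inequality is affine in $y$, so it extends to $M(u_0)$. Polarization finishes the proof. ∎

**Theorem 5.1.** *Let (H2.1) hold and $\sigma=0$. For each $T$, the infimum $V^\infty(T)$ is attained, and*
$$\lim_{N\to\infty}V_{\rm opt}^N(T)=\lim_{N\to\infty}V_{\rm pes}^N(T)=V^\infty(T).$$

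*Proof.* Lemma 5.1 with $y=m(u_0)$ gives $\limsup V_{\rm pes}^N\le V^\infty$.

Conversely, choose commands $u_0^N$ and equilibria with $J_0^N\le V_{\rm opt}^N+1/N$. The commands are bounded in $L^2$. Pass to a subsequence that realizes $\liminf V_{\rm opt}^N$ and along which $u_0^N\rightharpoonup u_0$.

Lemma 5.1 gives $\sum_j\Delta_j\le C_T$. Thus all but $C_T\sqrt N$ robots have $\Delta_j\le N^{-1/2}$. By Lemma 2.1, the paths of these robots approach the set of optimal paths for $u_0$, uniformly in $j$. All paths are bounded by $D+T$, so $\operatorname{dist}(z^{(N)},M(u_0))\to0$. Consequently
$$\liminf V_{\rm opt}^N\ge c_0\|m(u_0)\|^2+d_0\|u_0\|^2\ge V^\infty.$$
Both assertions follow. ∎

**Theorem 5.2.** *Let (H2.1) hold and $\sigma=0$. For all $T>0$,*
$$V^\infty(T)\le C,\qquad V_{\rm opt}^N(T)\le C\quad(N\ge2),\qquad V_{\rm pes}^N(T)\le C\Big(1+\frac TN\Big)\quad(N\ge2\sqrt\gamma).$$

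*Proof.* For $T$ in a bounded range, take $u_0=0$. For large $T$, take $u_0^\dagger$. Theorem 4.1 and (2.2) give
$$\|u_0^\dagger\|\le C,\qquad\|z^++z^-\|\le C,\qquad F_*(u_0^\dagger)\le CT.$$
The first and third bounds follow by taking $y=(z^++z^-)/2$ in the definition of $m(u_0^\dagger)$ and in Lemma 5.1.

For the second bound, it suffices to exhibit a profile with $\Phi\le C$. A minimizer of $\Phi$ is then an equilibrium with $\gamma\|z^{(N)}\|^2\le C$. If $N$ is even, assign $u^+$ and $u^-$ to equal numbers of robots.

If $N$ is odd, do this for $N-3$ robots and assign $u^+$ to one more. Any position and heading in a bounded region can be reached by two unit-circle arcs joined by a segment, of total length at most some $C'$. Adding one full circle of radius at least one makes the length exactly $T_2=C'+2\pi$.

Steer the last two robots in this way to the position and heading of $z^+$ at time $T_2$, rotated about the target by $2\pi/3$ and $4\pi/3$. Let them use $u^+$ afterwards. Each has $\Delta_j\le C$, and the last three paths sum to zero after $T_2$. Hence $\Phi\le C$. ∎

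**Remark 5.1.** Combine Theorems 3.1 and 5.2. For large $T$ and any $N\ge2$, a profile in which all robots use the same element of $\mathcal R(u_0)$ costs the leader at least $cT-C$ more than $V_{\rm opt}^N(T)$. Also, for large $T$, every command attaining $V^\infty(T)$ has at least two optimal responses.

## 6 Small noise and approximate equilibria

Let $\sigma>0$. Denote by $\mathcal R_\sigma^\varepsilon(u_0)$ the nonempty set of $B$-adapted controls that minimize $\mathbb EF(u;u_0+\sigma B)$ to within $\varepsilon>0$. The decentralized value is
$$\bar V_\sigma(T)=\inf_{u_0}\ \lim_{\varepsilon\downarrow0}\ \sup_{u\in\mathcal R_\sigma^\varepsilon(u_0)}\Big\{c_0\big\|\mathbb E\,z[u+u_0+\sigma B]\big\|^2+d_0\|u_0\|^2\Big\}.$$
Ties are now broken against the leader. We do not prove that exact adapted minimizers exist. The bounds below cover all of them whenever they do.

### 6.1 Noise determines the mean total turning

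Fix $T$ and a bounded command $u_0$. For a constant $s$, put
$$\phi_\sigma(s)=\inf_u\mathbb EF(u;u_0+s+\sigma B).$$
By (2.1), $\phi_\sigma$ is globally Lipschitz and $|\phi_\sigma-\phi_0|\le C_T\sigma$. Replacing $u$ by $u-s$ shows that $\phi_\sigma(s)-Ts^2$ is an infimum of affine functions, and hence concave.

**Lemma 6.1.** *For $\sigma>0$, the function $\phi_\sigma$ is differentiable. For every $s$,*
$$\lim_{\varepsilon\downarrow0}\ \sup_{u\in\mathcal R_\sigma^\varepsilon(u_0+s)}\Big|2\,\mathbb E\int_0^Tu\,dt+\phi_\sigma'(s)\Big|=0.$$

*Proof.* Constants in this proof may depend on $T,\sigma,s,u_0$. We first show that waiting for a short time $\delta$ costs only $O(\delta)$:
$$\phi_\sigma(s)\le\mathbb E\,\phi_\sigma(s+\sigma B(\delta))+C\delta. \tag{6.1}$$

For each integer $n$, choose a $\delta$-optimal control $u^n$ for the parameter $n\delta$, regarded as a functional of the Brownian path. Let $\tilde B(t)=B(t+\delta)-B(\delta)$, and let $n$ be the random integer with
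$$n\delta\le s+\sigma B(\delta)<(n+1)\delta.$$
Use the adapted control $u=0$ on $[0,\delta]$ and $u(t+\delta)=u^n(t,\tilde B)$ afterwards.

Compare its path $z$ with $\tilde z=z[u^n(\cdot,\tilde B)+u_0+n\delta+\sigma\tilde B]$. For $t\le T-\delta$, the headings of $z(t+\delta)$ and $\tilde z(t)$ differ by
$$\int_t^{t+\delta}u_0+s\delta+\sigma\int_0^\delta B+\big(s+\sigma B(\delta)-n\delta\big)t.$$
The supremum of its absolute value has expectation $O(\delta)$. Since $|z(\delta)-D|\le\delta$ and both paths are bounded, the expected cost of $u$ is at most $\mathbb E\phi_\sigma(n\delta)+C\delta$. Here we used the independence of $n$ and $\tilde B$. The Lipschitz property gives (6.1).

Suppose $\phi_\sigma$ were not differentiable at $s$. Concavity would then give $a_1\in\mathbb R$ and $a_2>0$ such that
$$\phi_\sigma(s+h)\le\phi_\sigma(s)+a_1h-a_2|h|+Th^2\qquad(h\in\mathbb R).$$
Inserting this in (6.1) yields $a_2\sigma\sqrt{2\delta/\pi}\le C\delta$, which is false for small $\delta$.

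Finally, if $u$ is $\varepsilon$-optimal at $s$, testing with $u-h$ at $s+h$ gives
$$\phi_\sigma(s+h)\le\phi_\sigma(s)+\varepsilon-2h\,\mathbb E\int_0^Tu\,dt+Th^2.$$
Take $h=\pm\sqrt\varepsilon$ and let $\varepsilon\downarrow0$. ∎

### 6.2 The leader's value and the followers' approximate equilibria

**Theorem 6.1.** *Let (H2.1) hold and fix $T\ge T_0$. For all sufficiently small $\sigma>0$ there is a constant $s_\sigma$, with $|s_\sigma|\le C_T\sigma$, such that $u_0^\sigma=u_0^\dagger+s_\sigma$ satisfies*
$$\lim_{\sigma\downarrow0}\ \lim_{\varepsilon\downarrow0}\ \sup_{u\in\mathcal R_\sigma^\varepsilon(u_0^\sigma)}\ \sup_{t\le T}\Big|\mathbb E\,z[u+u_0^\sigma+\sigma B](t)-\frac{z^+(t)+z^-(t)}2\Big|=0. \tag{6.2}$$
*Consequently, with constants independent of $T$,*
$$\limsup_{\sigma\downarrow0}\bar V_\sigma(T)\le C,\qquad\text{whereas}\qquad\bar V_0(T)\ge cT\ \text{ for large }T.$$

*Proof.* Define $\phi_\sigma$ using $u_0^\dagger$. Put $a_\pm=\int_0^Tu^\pm$, so that $a_+-a_-=\pi$, and set
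$$\Xi_\sigma(s)=\phi_\sigma(s)-Ts^2+(a_++a_-)s.$$
Testing with $u^\pm-s$ gives $\Xi_0(s)\le\Xi_0(0)-\pi|s|$. Let $s_\sigma$ maximize $\Xi_\sigma$ on $[-1,1]$. Since $|\Xi_\sigma-\Xi_0|\le C_T\sigma$, we have $|s_\sigma|\le C_T\sigma$. For small $\sigma$ the maximum is interior, so
$$\phi_\sigma'(s_\sigma)=2Ts_\sigma-(a_++a_-).$$

Take any $\sigma_n\downarrow0$. By Lemma 6.1, we can choose $\varepsilon_n\downarrow0$ so that every sequence $u^n\in\mathcal R_{\sigma_n}^{\varepsilon_n}(u_0^{\sigma_n})$ satisfies
$$\mathbb E\int_0^Tu^n\,dt\longrightarrow\frac{a_++a_-}2. \tag{6.3}$$
By (2.1), the nonnegative random variables $F(u^n;u_0^\dagger)-F_*(u_0^\dagger)$ tend to zero in mean. Lemma 2.1 and Theorem 4.1(ii) show that the $L^2$ distance from $u^n$ to $\{u^+,u^-\}$ tends to zero in probability.

Since $\mathbb E\|u^n\|^2$ is bounded, the variables $\int_0^Tu^n$ are uniformly integrable. Because $a_+\ne a_-$, (6.3) forces the probability that $u^n$ is closer to $u^+$ than to $u^-$ to tend to $1/2$. The paths are bounded and depend continuously on the turning rate, so (6.2) follows.

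The bound on $\bar V_\sigma$ follows from (6.2) and Theorem 4.1. The bound on $\bar V_0$ is Theorem 3.1. ∎

As in [8, Definition 6.1], a decentralized profile is an *$\varepsilon$-Nash response* if no robot gains more than $\varepsilon$ by a decentralized deviation.

**Theorem 6.2.** *Let (H2.1) hold and fix $T\ge T_0$. There is $\sigma_0(T)>0$ such that, for each $\sigma\in(0,\sigma_0(T)]$, there are $\varepsilon>0$ and $N_0$ with the following property. For $N\ge N_0$, the command $u_0^\sigma$ admits $\varepsilon$-Nash responses, and all of them satisfy $J_0^N\le C$. The constant $C$ is independent of $T,\sigma,N$.*

*Proof.* By Theorem 6.1, for small $\sigma$ we can choose $\varepsilon$ so that $\|\mathbb Ez\|^2+\|u_0^\sigma\|^2\le C$ for every response in $\mathcal R_\sigma^{2\varepsilon}(u_0^\sigma)$.

One robot changes $\gamma\|z^{(N)}\|^2$ by at most $C_T/N$. For large $N$, any profile of $\varepsilon/2$-optimal responses is therefore an $\varepsilon$-Nash response. Conversely, every $\varepsilon$-Nash response consists of $2\varepsilon$-optimal responses. The robots' paths are independent, so
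$$\mathbb E\|z^{(N)}\|^2\le\frac1N\sum_j\|\mathbb Ez_j\|^2+\frac{T(D+T)^2}N\le C+1$$
for $N\ge N_0$. ∎

**Remark 6.1.** The horizon is fixed before the noise tends to zero. No claim is made for fixed $\sigma>0$ as $T\to\infty$.
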